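# Boosting Without Labels

Claude

*Autonomous unpublished manuscript*

**Abstract**

The basic martingale booster of Long and Servedio raises the accuracy of a two-sided weak learner without ever reading a label. We ask whether confidence can be raised in the same way. If the weak learner has advantage $\gamma$ and fails with probability $\delta$, then boosting without labels is possible exactly when $\delta<1/2$. It has polynomial cost for $\delta\le\gamma$, and cost $\exp(\tilde\Theta(\delta/\gamma))$ for larger $\delta$ bounded away from $1/2$. For fixed $\delta$, the cost of reaching error $\epsilon\le\gamma$ is $(1/\epsilon)^{\Theta(1/\gamma)}$.

## 1 Introduction

A weak learner has two shortcomings. Its hypotheses are only slightly better than guessing, and with some probability it does not produce even that. Repairing the first is the subject of boosting [16, 6]. Repairing the second is regarded as routine: one runs the learner several times and tests the results on labeled data [7].

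Martingale boosting [12] gives a reason to look at this again. Its simplest form, `Basic MartiBoost`, sorts examples into bins according to the predictions of earlier hypotheses, asks the weak learner for a new hypothesis on each bin, and ends with a vote. Long and Servedio used the fact that the bins do not depend on labels to obtain noise tolerance. In fact no step of this booster uses a label. It therefore applies when the weak learner is an outside party who keeps the labels private. It also applies when the weak learner is an expert who inspects unlabeled examples and proposes a rule of thumb.

In such settings the routine repair is unavailable, because there is nothing on which to test a hypothesis. Can a booster that has no labels cope with a weak learner that fails, say, one time in ten?

**1.1 Our contribution** We determine the cost of doing so, up to logarithmic factors in the exponent. A call to the weak learner on a part of the domain with probability $\rho$ is charged $1/\rho$, the cost of obtaining an example by filtering. Let $S(\gamma,\delta,\epsilon)$ be the least total cost at which a booster with no labels can guarantee expected error $\epsilon$. We prove the following.

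- If $\delta\le\gamma$, then $S$ is polynomial in $1/\gamma$ and $1/\epsilon$. If $\delta\ge1/2$, then $S$ is infinite. Both facts are easy.
- If $C\gamma\ln^2(1/\gamma)\le\delta\le1/3$, where $C$ is an absolute constant, and $\epsilon\le0.48$, then
$$\Omega\Big(\frac{\delta}{\gamma\ln(1/\gamma)}\Big)\le\ln S\le O\Big(\frac\delta\gamma\,\ln\frac1\gamma\,\ln\frac1{\gamma\epsilon}\Big).$$
- For every fixed $\delta\in(0,1/2)$, all sufficiently small $\gamma$ and all $\epsilon\le\gamma$, we have $S=(1/\epsilon)^{\Theta(1/\gamma)}$.

Thus without labels the usual order of difficulty is reversed: accuracy is cheap, and confidence is exponentially expensive. No booster of polynomial cost tolerates a failure probability more than $O(\ln^2(1/\gamma))$ times what `Basic MartiBoost` already tolerates.

The lower bounds are unconditional for black-box boosters. They allow the booster to know the distribution of unlabeled examples, to use arbitrary filters, and to compute without limit.

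**1.2 Organization** Section 2 defines the model. Section 3 describes a new boosting algorithm and discusses earlier work. Section 4 treats the two easy ranges of $\delta$. Section 5 analyzes the new algorithm, and Section 6 proves the lower bounds. A lemma from linear algebra is proved in Appendix A.

## 2 Preliminaries

Let $\mathcal D$ be a distribution over $X$ and let $c:X\to\{-1,1\}$ be the target. Throughout, $0<\gamma\le1/4$ and $0<\epsilon<1/2$.

A *filter* is a function $w:X\to[0,1]$ whose *mass* $\mathcal D(w)=\mathbf E_{\mathcal D}[w]$ is positive. We write $\mathcal D_w$ for $\mathcal D$ reweighted by $w$. A *region* is a set $R\subseteq X$, which we identify with its indicator function. For a label $y$ we write $R^y=\mathcal D(R\cap\{c=y\})$.

**Definition 1.** *A hypothesis $h:X\to\{-1,1\}$ is* good *for $w$ if, for both labels $y$,*
$$\mathbf E_{x\in\mathcal D}\big[w(x)\,\mathbf 1[c(x)=y]\,(y\,h(x)-2\gamma)\big]\ge0.\tag{1}$$
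*A* $(\gamma,\delta)$-weak learner *takes a filter and returns a hypothesis. Conditioned on everything that happened before the call, the hypothesis is good with probability at least $1-\delta$.*

Condition (1) says that $h$ has accuracy at least $1/2+\gamma$ on each class present in $\mathcal D_w$. This is the two-sided advantage of [12].

**Definition 2.** *A* label-free booster *is given $\gamma,\delta,\epsilon$ and $\mathcal D$. It calls the weak learner on adaptively chosen filters $w_1,w_2,\dots$ and outputs a hypothesis. It has no other access to $c$. Its* cost *is $\sum_i1/\mathcal D(w_i)$. We define $S(\gamma,\delta,\epsilon)$ as the infimum of those $S$ for which some such booster always has cost at most $S$ and has expected error at most $\epsilon$, for every $X,\mathcal D,c$ and every $(\gamma,\delta)$-weak learner.*

Some charge for light filters is needed, since repeated calls on a single point amount to a membership query. Knowledge of $\mathcal D$ is only a convenience, and Section 5.4 replaces it with unlabeled examples.

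In this notation `Basic MartiBoost` works as follows. Each example $x$ has a position $\sigma_t(x)$, with $\sigma_0=0$. The *nodes* of layer $t$ are the regions $\{\sigma_t=i\}$. The weak learner is called once on each node $v$ and returns $h_v$, and for $x\in v$ we set $\sigma_{t+1}(x)=\sigma_t(x)+h_v(x)$. The regions $v\cap\{h_v=1\}$ and $v\cap\{h_v=-1\}$ are the two *edges* leaving $v$. After $T$ layers the prediction is the sign of $\sigma_T$.

## 3 High-level structure of the boosting algorithm

When $\delta$ is much larger than $\gamma$, failed calls can cancel the drift on which martingale boosting relies. Our algorithm, `ClaimBoost`, does not attempt to make progress on all examples at once. It makes many guesses at small regions on which the label is almost constant. Nearly all of the guesses may be wrong, but the occasional correct guess is never displaced.

The algorithm has parameters $\rho,k,N,V$, which are fixed in Section 5.3. Each region it considers is declared *heavy* or *light*. We require only that heavy regions have mass at least $\rho$ and that light regions have mass at most $2\rho$. The weak learner is called only on heavy regions.

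There are two subroutines.

- An *enricher* takes a region and a label $y$, and tries to return a subregion in which the odds of $y$ are higher.
- A *verdict* on a heavy region $O$ is obtained by calling the weak learner $V$ times on $O$. Each returned hypothesis $h$ votes for the sign of $\mathbf E_{\mathcal D}[h\mid O]$, or of an estimate of this mean to within $\gamma/2$. The verdict is the majority vote.

The algorithm maintains *claims* $(C_j,y_j)$, each consisting of a region and a label. Between rounds, claims with opposite labels are disjoint. Round $i=1,\dots,N$ proceeds as follows.

1. Let $g_i$ be the hypothesis that is $1$ on the union of the current positive claims and $-1$ elsewhere.
2. Choose $y_i\in\{-1,1\}$ uniformly. Starting from the region $\{g_i\ne y_i\}$, apply the enricher for $y_i$ a total of $k$ times in succession. Let $C_i$ be the result.
3. For each $j<i$ with $y_j\ne y_i$ in turn, let $O$ be the current intersection $C_i\cap C_j$. If $O$ is light, remove it from $C_i$. Otherwise obtain a verdict on $O$, and remove $O$ from the one of the two claims whose label disagrees with the verdict.

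The output is $g_i$ for a uniformly random $i\le N$.

**3.1 Relation to previous work** Confidence can be raised without labels when the successful hypotheses are already very accurate. They are then close to one another, and one can select a hypothesis that is near most of the others, as in Nemirovsky and Yudin [15]. Two successful weak hypotheses need not resemble each other at all.

Methods that combine a fixed ensemble using unlabeled data generally need further information. They assume independent or specially structured errors [4, 9], or valid bounds on the errors of the members [1]. Blum et al. [2] boost adversarial robustness with unlabeled data, starting from an accurate classifier. We do not know of earlier bounds for the problem in Definition 2, beyond what the analysis of [12] gives for small $\delta$.

A natural response to failed calls is to stop merging nodes, so that a bad split does no lasting harm. This leads to a decision tree, for which Kearns and Mansour [11] prove the size bound $(1/\epsilon)^{O(1/\gamma^2)}$. Our exponent is $1/\gamma$ because we intersect hypotheses. This idea comes from Lovett's construction of nearly monochromatic rectangles [13, Lemma 3.1], in the proof that he credits to Vadhan. The work here lies in improving $1/\gamma$ to $\delta/\gamma$, and in assembling a classifier without knowing which regions are nearly pure. Comparing two candidates where they disagree is familiar from Scheffé tournaments [5].

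Karbasi and Larsen [10] and Lyu, Wu and Yang [14] prove exponential lower bounds for boosters that have labels but few rounds of interaction. From their work we borrow the use of a random target, with a weak learner that surrenders the target when its prepared answers fail. Our bounds place no limit on rounds. We also use the principle that a dense distribution on the cube is close to uniform in most directions, which appears in different forms in [3, 8].

## 4 Two easy ranges

The first part of the next theorem is the argument of [12], with the weak learner's randomness included in the expectation.

**Theorem 1.** *If $\delta\le\gamma$, then $S(\gamma,\delta,\epsilon)\le2T^4/\epsilon$, where $T=\lceil8\gamma^{-2}\ln(2/\epsilon)\rceil$. If $\delta\ge1/2$, then $S(\gamma,\delta,\epsilon)=\infty$.*

*Proof.* Let $\delta\le\gamma$. Run `Basic MartiBoost` for $T$ layers, freezing every node of mass below $\epsilon/(2T^2)$ with an arbitrary prediction. The frozen mass is at most $\epsilon/2$, and the cost is as stated.

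At any other node, the expected fraction of each class that steps in the correct direction is at least $(1-\gamma)(1/2+\gamma)\ge p$, where $p=1/2+\gamma/4$. Let $\Phi_t$ be the integral of $((1-p)/p)^{c(x)\sigma_t(x)/2}$ over the examples that reach layer $t$. Then
$$\mathbf E\,\Phi_{t+1}\le2\sqrt{p(1-p)}\;\mathbf E\,\Phi_t\le e^{-\gamma^2/8}\,\mathbf E\,\Phi_t .$$
The error on examples that reach layer $T$ is at most $\Phi_T$, and $\mathbf E\,\Phi_T\le\epsilon/2$.

For $\delta\ge1/2$, consider the weak learner that returns $c$ or $-c$ according to a fair coin. It behaves identically for the targets $c$ and $-c$. The errors of any hypothesis on these two targets sum to $1$. ◻

## 5 Boosting a weak learner that fails less than half the time

**5.1 A definition and a simple enricher**

**Definition 3.** *An* $(a,\theta)$-enricher *takes a region $R$ and a label $y$, makes at most $1/\theta$ calls, all on heavy regions, and returns a region $E\subseteq R$. Whenever $R^y\ge2\rho/\theta$, with probability at least $\theta$ we have*
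$$E^y\ge\theta R^y\qquad\text{and}\qquad\frac{E^{-y}}{E^y}\le\frac1{1+a}\cdot\frac{R^{-y}}{R^y}.\tag{2}$$

**Lemma 1.** *If $\delta\le1/2$, there is a $(4\gamma,1/2)$-enricher.*

*Proof.* If $R$ is light, return the empty set. Otherwise call the weak learner on $R$ and return $R\cap\{h=y\}$. A good $h$ keeps at least a $1/2+\gamma$ fraction of class $y$, and at most a $1/2-\gamma$ fraction of the other class. ◻

**5.2 Enriching with `Basic MartiBoost`** For small $\delta$ we can do better. If failed calls of frequency $\delta$ cancel a drift of $\gamma$, then they must themselves separate the classes by about $\gamma/\delta$, although in the wrong direction. If they do not cancel it, the drift separates the classes. In both cases some edge of the branching program is enriched, and we can afford to guess which one.

**Lemma 2.** *If $\gamma\le\delta\le1/8$, there is an $(a,\theta)$-enricher with $a=\gamma/(200\delta)$ and $\theta=\gamma\delta^3/10$.*

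*Proof.* By symmetry let $y=1$. Put $B=\lfloor1/\delta\rfloor$, $T=\lfloor B^2/24\rfloor$ and $\kappa=\gamma/100$. Then
$$T\ge B^2/48,\qquad B\ge7/(8\delta),\qquad2BT\theta\le\kappa\le a/4,\qquad a\le1/200.$$
Run `Basic MartiBoost` on $R$ for $T$ layers, with two changes. An example that reaches position $\pm B$ stays there and belongs to no further node. At a light node we make no call and take $h_v\equiv-1$. Each layer has at most $B$ nodes, so there are at most $2BT$ edges. Return a uniformly random edge.

Assume $R^1\ge2\rho/\theta$. If $R^{-1}=0$, then one of the two edges leaving the root satisfies (2), which suffices. Otherwise let $P$ and $Q$ be $\mathcal D$ conditioned on the positive and the negative examples of $R$, and let $\nu=P-Q$. A light node $v$ has $P(v)\le\theta$.

Call an edge $e$ *rich* if $P(e)\ge(1+a)Q(e)+\theta$. A rich edge satisfies (2). Since $\kappa/(2BT)\ge\theta$, it is enough to show that a rich edge exists with probability greater than $\kappa$. Suppose that this probability is at most $\kappa$.

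*The two classes stay close.* For $t\ge1$, classify the examples by the last edge they have traversed by time $t$. This shows that every union of level sets of $\sigma_t$ is a disjoint union of edges. If no edge is rich, such a set has $\nu$-measure at most $a+\kappa$. In any case it has $\nu$-measure at most $1$. Since $\nu(R)=0$, for every $t\le T$ we get
$$\mathbf E\sum_i|\nu(\sigma_t=i)|\le2(a+2\kappa)\le3a.\tag{3}$$
In particular, $\mathbf E\int\sigma_T\,d\nu\le3aB$.

*Most positive examples keep moving.* Let $\phi(i)=\min(i,0)^2$. For $|i|\le B$ and $h=\pm1$ we have $\phi(i+h)\le\phi(i)+\phi'(i)h+1$, with $-2B\le\phi'(i)\le0$. Also, $\int_vh_v\,dP$ is nonnegative after a good call and is always at least $-P(v)$. So each layer increases $\mathbf E\int\phi(\sigma_t)\,dP$ by at most $1+2B\delta+2B^2\theta$. It follows that
$$\mathbf E\,P(\sigma_T=-B)\le\frac{3T+2B^2T\theta}{B^2}\le\frac18+\kappa.$$
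The same argument with $Q$ and $\max(i,0)^2$ gives $\mathbf E\,Q(\sigma_T=B)\le1/8$; here light nodes step in the favorable direction. By (3), $\mathbf E\,P(\sigma_T=B)\le1/8+3a$. Hence the heavy nodes of each layer have expected total $P$-measure at least $3/4-3a-2\kappa\ge0.7$.

*The two classes drift apart.* We have $\int\sigma_T\,d\nu=\sum_v\Gamma_v$, where
$$\Gamma_v=\int_vh_v\,d\nu=\nu(v)-2\nu(v\cap\{h_v=-1\}).$$
After a good call, $\Gamma_v\ge2\gamma P(v)$. At a light node, $\Gamma_v\ge-\theta$. After a failed call, if no edge is rich, then
$$\Gamma_v\ge-\big(|\nu(v)|+2aQ(v)+2\theta\big),$$
and the right side is determined before the call is made. If some edge is rich, the failed calls of a layer still contribute at least $-2$ in total. Using (3), the expected contribution of each layer is therefore at least
$$2\gamma(1-\delta)(0.7)-B\theta-\delta(5a+2B\theta)-2\kappa\ \ge\ 1.2\gamma-5\delta a-3\kappa\ \ge\ \gamma.$$

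We conclude that $\gamma T\le3aB$, that is, $T/B\le3/(200\delta)$. But $T/B\ge B/48\ge7/(384\delta)$, a contradiction. ◻

**5.3 Analysis of `ClaimBoost`** Given an $(a,\theta)$-enricher with $\theta\le1/2$, set
$$k=\Big\lceil\frac{\ln(16/(\gamma\epsilon))}{\ln(1+a)}\Big\rceil,\qquad\mu=\epsilon\theta^k,\qquad N=\lceil6/\mu^2\rceil,\qquad\rho=\frac{\mu}{16N}.$$
Let $V$ be the least odd integer that is at least $6\ln N/(1-2\delta)^2$.

A verdict says very little in general. We will use only that it is not delivered in favor of a class that is almost absent. Call a verdict $y$ on $O$ *sound* if $O^y>(\gamma/2)\mathcal D(O)$.

**Lemma 3.** *If $\delta<1/2$, then with probability at least $1-1/N$ all verdicts are sound.*

*Proof.* Suppose that $O^y\le(\gamma/2)\mathcal D(O)$. A good hypothesis then satisfies
$$-y\,\mathbf E[h\mid O]\ge2\gamma(1-\gamma/2)-\gamma/2\ge\gamma,$$
so it votes for $-y$. By the Azuma–Hoeffding inequality, most of the $V$ calls are good except with probability $e^{-V(1-2\delta)^2/2}\le N^{-3}$. There are at most $N^2$ verdicts. ◻

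**Theorem 2.** *For every $\delta<1/2$,*
$$S(\gamma,\delta,\epsilon)\le\frac1{(1-2\delta)^2}\Big(\frac1{\gamma\epsilon}\Big)^{O(1/\gamma)}.$$
*If $\gamma\le\delta\le1/3$, then also $\ln S(\gamma,\delta,\epsilon)=O\big(\frac\delta\gamma\ln\frac1\gamma\ln\frac1{\gamma\epsilon}\big)$.*

*Proof.* Call round $i$ a *hit* if, at the end of step 2,
$$C_i^{y_i}\ge\mu\qquad\text{and}\qquad C_i^{-y_i}\le(\gamma/16)\,C_i^{y_i}.$$

Suppose that $g_i$ has error at least $2\epsilon$. Then for some label $y$, the region $R=\{g_i\ne y\}$ has $R^y\ge\epsilon$. With probability at least $\theta^k/2$, we choose $y_i=y$ and all $k$ applications of the enricher succeed. (Before each of them the mass of class $y$ is at least $\mu/\theta\ge2\rho/\theta$, as Definition 3 requires.) By the choice of $k$, the round is then a hit.

Next we show that there are few hits when all verdicts are sound. Consider the claim $C_i$ created in a hit, and let $M\ge\mu$ be its initial mass. The sets removed from it by verdicts, in all rounds together, are disjoint. In each of them, more than a $\gamma/2$ fraction of the mass has label $-y_i$. Their total mass is therefore at most $(2/\gamma)(\gamma/16)M=M/8$. Light intersections are removed from $C_i$ only in round $i$, and account for at most $2\rho N=\mu/8$. So the claim has mass at least $\mu/2$ at the end of the algorithm.

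The final claims are pairwise disjoint. For opposite labels this is ensured by step 3. If $j<i$ and $y_j=y_i$, then at the start of round $i$ we have $g_i=y_i$ on $C_j$, while $C_i\subseteq\{g_i\ne y_i\}$; afterwards both sets only shrink. Hence there are at most $2/\mu$ hits.

By Lemma 3, the expected number of hits is at most $2/\mu+1\le3/\mu$. So the expected number of rounds in which $g_i$ has error at least $2\epsilon$ is at most
$$\frac{6}{\mu\theta^k}=\frac{6\epsilon}{\mu^2}\le\epsilon N.$$
The output thus has expected error at most $3\epsilon$. The cost is at most $(Nk/\theta+N^2V)/\rho\le\mu^{-O(1)}(1-2\delta)^{-2}$.

Now replace $\epsilon$ by $\epsilon/3$. Lemma 1 gives the first bound, which implies the second when $1/8<\delta\le1/3$. Lemma 2 gives the second bound when $\gamma\le\delta\le1/8$. ◻

**5.4 Working from unlabeled examples** `ClaimBoost` uses $\mathcal D$ only to declare regions heavy or light and to compute votes. Both tasks were specified with slack. By Chernoff bounds, each instance of either can be carried out with failure probability $\zeta$ from $O(\rho^{-1}\gamma^{-2}\ln(1/\zeta))$ fresh unlabeled examples.

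Take $\zeta$ to be $\epsilon$ divided by the maximum number of instances. Except with probability $\epsilon$, the run then coincides with one in which every inadmissible estimate has been replaced by an exact value. So the expected error grows by at most $\epsilon$. All regions are computed by one Boolean circuit over the weak hypotheses, of size polynomial in the cost bound. The bounds of Theorem 2, raised to a constant power, therefore also bound the number of unlabeled examples and the running time, counting each call and each evaluation of a hypothesis as one step.

## 6 Lower bounds

Both lower bounds use examples with $d$ visible binary features. Most features have a small positive correlation with the label. A secret fraction, of order $\delta$, have a large negative correlation, which makes the average correlation zero. The weak learner returns a random feature, adjusted to suit the filter. Its answers are usually good, yet they carry no information about the secret. Our task is to show that a suitable adjustment exists for every filter that is not exponentially light.

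**6.1 Answers that do not depend on the target** Let $Z=\{-1,1\}^d$, with uniform distribution $U$. Let $\mathcal D$ be uniform on $X=Z\times\{1,\dots,M\}$, where $M$ is sufficiently large in terms of all other parameters. We draw a secret $s$, which determines a function $p_s:Z\to[0,1]$. Given $s$, the labels $c(z,i)$ are independent, and $c(z,i)=1$ with probability $p_s(z)$.

A distribution $\pi$ on $Z$ is *$K$-dense* if $\pi\le e^KU$ pointwise. A function $H:Z\to[-1,1]$ is *$\eta$-good* for $(\pi,s)$ if
$$\mathbf E_\pi[p_s\,(H-2\gamma)]\ge\eta\qquad\text{and}\qquad\mathbf E_\pi[(1-p_s)(-H-2\gamma)]\ge\eta.$$

**Lemma 4.** *Fix $\eta>0$. Suppose that every $K$-dense $\pi$ has a nonempty list of at most $d$ functions, not depending on $s$, with the following property: with probability at least $1-4e^{-K}$ over $s$, at least a $1-\delta$ fraction of the list is $\eta$-good for $(\pi,s)$.*

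*Then there are $(\gamma,\delta)$-weak learners $W_c$, one for each target, for which the following holds. Let a booster have cost at most $S\le e^K$, and allow it also to look up the labels of $r$ points of its choice. There is a random family of at most $2^r$ hypotheses, independent of $(s,c)$, that contains its output except with probability $5\cdot2^rSe^{-K}$.*

*Proof.* Let $w$ have mass at least $e^{-K}$. The $Z$-marginal $\pi$ of $\mathcal D_w$ is $K$-dense. Round each $H$ in its list to a hypothesis $h$ satisfying
$$\Big|\sum_iw(z,i)\,(h(z,i)-H(z))\Big|\le1\quad\text{for every }z.$$
This can be done by letting $h(z,\cdot)$ be $1$ on a suitable initial segment and $-1$ afterwards. Let $W_0$ answer $w$ with a uniformly random member of the rounded list. This procedure does not depend on $s$ or $c$.

If $H$ is $\eta$-good, then given $s$ the left side of (1) is an average of $2^dM$ independent bounded variables, and its mean is at least $\eta e^{-K}-1/M$. Say that $w$ is *exposed* if less than a $1-\delta$ fraction of its rounded list is good for it. By Hoeffding's inequality, for large $M$ every fixed $w$ is exposed with probability at most $5e^{-K}$.

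The learner $W_c$ returns $c$ if $w$ is exposed or has mass below $e^{-K}$. Otherwise it follows $W_0$. For every $c$, this is a $(\gamma,\delta)$-weak learner.

Fix the coins of the booster and of $W_0$. For each of the $2^r$ possible sequences of answers to the label lookups, run the booster with $W_0$, aborting if its cost would exceed $S$. These runs use at most $2^rS$ filters, each of mass at least $e^{-K}$. They produce at most $2^r$ hypotheses. None of this depends on $(s,c)$. Unless one of these filters is exposed, the run with $W_c$ is one of these runs. ◻

**6.2 The secret and the dense distributions** From now on let $q=\delta/8$ and $n=qd$. For a parameter $\alpha>0$, put $b=\alpha/q$. The secret $s\in\mathbb R^d$ has independent coordinates. Each equals $\alpha$ with probability $1-q$ and equals $-(1-q)b$ with probability $q$. Thus $s_j/b$ has mean zero, absolute value at most $1$, and variance at most $q$. From $e^x\le1+x+x^2$ for $|x|\le1$ we get
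$$\mathbf E_s\,e^{\langle v,s\rangle/b}\le e^{q\|v\|^2}\qquad\text{whenever }\|v\|_\infty\le1.\tag{4}$$
Here and below, $\|\cdot\|$ is the Euclidean norm.

Given a $K$-dense $\pi$, define
$$m_j(z)=\mathbf E_\pi[z_j\mid z_1,\dots,z_{j-1}],\qquad\xi_j=z_j-m_j.$$
Under $\pi$ the $\xi_j$ are martingale differences, and each has conditional range at most $2$. By Hoeffding's lemma,
$$\mathbf E_\pi\,e^{\langle u,\xi\rangle}\le e^{\|u\|^2/2}\qquad\text{for every }u\in\mathbb R^d.\tag{5}$$
The vector $m$ is controlled by a standard Hellinger computation.

**Lemma 5.** *We have $\mathbf E_\pi\,e^{\|m\|^2/8}\le e^{K/2}$, and hence $\mathbf E_\pi\|m\|^2\le4K$.*

*Proof.* On the support of $\pi$ we have $\prod_j(1+m_jz_j)=\pi(z)/U(z)\le e^K$. Given the earlier coordinates, the expectation of $(1+m_jz_j)^{-1/2}$ is
$$\tfrac12\big(\sqrt{1+m_j}+\sqrt{1-m_j}\big)\le e^{-m_j^2/8}.$$
So $\mathbf E_\pi\big[e^{\|m\|^2/8}\prod_j(1+m_jz_j)^{-1/2}\big]\le1$, which gives the first claim. The second follows from Jensen's inequality. ◻

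Call $s$ *typical* for $\pi$ if

- (i) at most $2n$ of its coordinates are negative, and
- (ii) $\mathbf E_\pi\,e^{|\langle s,m\rangle|/b}\le e^{2K}$.

Condition (i) implies $\|s\|^2\le3nb^2$.

**Lemma 6.** *If $n\ge3K$, then $s$ is typical for $\pi$ with probability at least $1-3e^{-K}$.*

*Proof.* By a Chernoff bound, (i) fails with probability at most $e^{-n/3}\le e^{-K}$. By (4), Lemma 5 and $q\le1/8$, the left side of (ii) has expectation at most $2e^{K/2}$ over $s$. Apply Markov's inequality. ◻

**6.3 The dependence on $\delta/\gamma$** A filter can make a helpful feature correlated with harmful ones. The next lemma, proved in Appendix A, says that for half of the features these correlations can be almost completely undone. We write $e_j$ for the $j$-th unit vector.

**Lemma 7.** *Let $K$ be a positive integer, let $t=128K\le d/2$, and let $\pi$ be $K$-dense. There is a set $J$ of at least $d/2$ indices such that each $j\in J$ has a vector $u_j$ with $\|u_j\|\le4$ and*
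$$\mathbf E_\pi[\langle u_j,\xi\rangle\,z]=e_j+v_j,\qquad\|v_j\|_\infty\le2t/d,\qquad\|v_j\|^2\le4t/d.$$

**Theorem 3.** *There is an absolute constant $C$ such that, whenever $C\gamma\ln^2(1/\gamma)\le\delta<1/2$, the following holds for some $K=\Omega(\delta/(\gamma\ln(1/\gamma)))$. Let a booster have cost at most $e^{K/3}$ and look up at most $K/3$ labels. Then for some distribution, target and $(\gamma,\delta)$-weak learner, its error is at least $0.49$ with probability at least $0.99$. In particular, $S(\gamma,\delta,0.48)\ge e^{K/3}$.*

*Proof.* Let $\ell=\ln(1/\gamma)$, and set
$$\lambda=8\ell,\quad\tau=16\sqrt\ell,\quad\alpha=12\tau\gamma,\quad K=\Big\lfloor\frac{2^{-11}}{b\sqrt\ell}\Big\rfloor,\quad d=\Big\lceil\frac{2^{14}K^2}{q}\Big\rceil.$$
Then $K=\Theta(\delta/(\gamma\ell))$. Taking $C$ large ensures that $K$ is at least $2\ell$ and at least any desired constant, that $\gamma\le0.01$, and that $d\le e^K$. We also have $bK\le2^{-11}$ and $2\lambda b\le1$. Under condition (i),
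$$\|s\|^2\le2^{16}K^2b^2\le1/(8\lambda).$$

Let $\mathrm{clip}$ denote truncation to $[-1,1]$. Put $f(z)=\mathrm{clip}(\langle s,z\rangle)$ and $p_s=(1+f)/2$. For a $K$-dense $\pi$, the list consists of the functions
$$H_j=\mathrm{clip}(Y_j),\qquad Y_j=\langle u_j,\xi\rangle/\tau,\qquad j\in J,$$
with $J$ and $u_j$ as in Lemma 7.

*Clipping has little effect.* Any random variable $Y$ with $\mathbf E\,e^{\lambda|Y|}\le e^{\lambda/2}$ satisfies
$$\mathbf E\,(Y-\mathrm{clip}(Y))^2\le\mathbf E\,e^{\lambda(|Y|-1)}\le\gamma^4.\tag{6}$$
This applies to $Y_j$, since (5) gives $\mathbf E_\pi e^{\lambda|Y_j|}\le2e^{8\lambda^2/\tau^2}=2e^{\lambda/4}$. For typical $s$ it also applies to $\langle s,z\rangle=\langle s,\xi\rangle+\langle s,m\rangle$. Indeed, by Cauchy–Schwarz, (5), Jensen's inequality and (ii),
$$\mathbf E_\pi\,e^{\lambda|\langle s,z\rangle|}\le\big(2e^{2\lambda^2\|s\|^2}\big)^{1/2}\big(e^{2K}\big)^{\lambda b}\le\sqrt2\,e^{\lambda/4}.$$

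*The remaining correlations have little effect.* Apply (4) to $v=-\frac d{16t}v_j$. This vector has $\|v\|_\infty\le1/8$ and $q\|v\|^2\le n/(64t)$. If $\langle v_j,s\rangle<-\alpha/2$, then $\langle v,s\rangle/b>n/(32t)$. Hence
$$\Pr_s[\langle v_j,s\rangle<-\alpha/2]\le e^{-n/(64t)}\le e^{-2K}.$$
So with probability at least $1-4e^{-K}$, the secret is typical and $\langle v_j,s\rangle\ge-\alpha/2$ for all $j\in J$. Fix such a secret.

*Most of the list is good.* All but a fraction $2n/(d/2)=\delta/2$ of the indices $j\in J$ have $s_j=\alpha$. For such an index,
$$\mathbf E_\pi[Y_j\langle s,z\rangle]=\frac{s_j+\langle v_j,s\rangle}{\tau}\ge6\gamma.$$
We have $\mathbf E_\pi Y_j=0$, $\mathbf E_\pi Y_j^2\le1$ and $|f|\le1$. So (6) gives $\mathbf E_\pi[H_jf]\ge6\gamma-2\gamma^2$ and $|\mathbf E_\pi H_j|\le\gamma^2$. For both labels $y$,
$$\mathbf E_\pi\Big[\frac{1+yf}2\,(yH_j-2\gamma)\Big]\ge\frac{6\gamma-3\gamma^2}2-2\gamma\ge\frac\gamma2.$$
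Thus Lemma 4 applies with $\eta=\gamma/2$.

*A hypothesis chosen in advance has error close to $1/2$.* Fix $g:X\to\{-1,1\}$ and let $\hat g=\mathbf E_{\mathcal D}[g\,z]$. By Bessel's inequality, $\|\hat g\|\le1$. Each of the following fails with probability at most $e^{-K}$.

- $\langle\hat g,s\rangle\le2bK$. This follows from (4).
- $\mathbf E_{\mathcal D}[gf]\le\langle\hat g,s\rangle+\gamma^2$. This follows from (i) and (6) with $\pi=U$, for which $m=0$.
- $\mathbf E_{\mathcal D}[gc]\le\mathbf E_{\mathcal D}[gf]+\gamma^2$. This follows from Hoeffding's inequality, as $M$ is large.

When all three hold, $\mathbf E_{\mathcal D}[gc]\le2^{-10}+2\gamma^2\le0.02$, so $g$ has error at least $0.49$.

By Lemma 4, the booster's error is below $0.49$ with probability at most
$$2^{K/3}\,(5e^{K/3}+3)\,e^{-K}\le0.01.$$
Averaging over $c$ gives a single target for which this holds. ◻

**6.4 The dependence on $\epsilon$** To obtain the full exponent for small $\epsilon$, we make positive examples rare and let the features act multiplicatively. When $\delta$ is fixed, the functions $\xi_j$ need no further adjustment.

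**Theorem 4.** *For every $\delta\in(0,1/2)$ there is $c_\delta>0$ such that $S(\gamma,\delta,\epsilon)\ge(1/\epsilon)^{c_\delta/\gamma}$ for all $\gamma,\epsilon\le c_\delta$.*

*Proof.* Set
$$L=\ln\frac1{4\epsilon},\quad\alpha=48\gamma,\quad d=\Big\lfloor\frac L{6qb^2}\Big\rfloor,\quad\Delta=\frac{q^2L}{1000},\quad K=\Big\lfloor\frac{\Delta}{30b}\Big\rfloor.$$
If $c_\delta$ is small enough, then $b\le1/4$, $\Delta\ge1$, and
$$L/7\le nb^2\le L/6,\qquad n\ge48K,\qquad K\ge2L+\ln(1/\alpha)+10.$$
Let $F(z)=\prod_j(1+s_jz_j)$ and $p_s=\min(1,e^{-L}F)$. For a $K$-dense $\pi$, the list consists of $H_j=\xi_j/4-3\gamma$ for $j=1,\dots,d$. Fix a secret that is typical for $\pi$, so that $\|s\|^2\le L/2$. We show that most of the list is good.

*A comparison distribution.* Let $G=\prod_j(1+s_j\xi_j)$. This function is positive, $\mathbf E_\pi G=1$, and $\mathbf E_\pi G^2\le e^{\|s\|^2}\le e^{L/2}$. Let $Q$ be the distribution $G\pi$. Under $Q$, the conditional mean of $\xi_j$ given the earlier coordinates is $s_j(1-m_j^2)$.

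By the mean value theorem,
$$|\ln F-\ln G|\le|\langle s,m\rangle|+4\sum_js_j^2|m_j|\le|\langle s,m\rangle|+2b\,(\|s\|^2+\|m\|^2).$$
Let $A$ be the set on which $|\langle s,m\rangle|\le3bK$ and $\|m\|^2\le12K$. On $A$ we have $|\ln F-\ln G|\le29bK\le\Delta$. By (ii), Lemma 5 and Markov's inequality, $\pi(A^c)\le2e^{-K}$.

Cauchy–Schwarz gives $Q(A^c)\le(2e^{L/2-K})^{1/2}\le1/4$. Markov's inequality gives $Q(G>4e^{L/2})\le1/4$. Outside these two sets, $e^{-L}F\le4e^{\Delta-L/2}\le1$, and so $p_s\ge e^{-L-\Delta}G$. Therefore
$$\bar p:=\mathbf E_\pi\,p_s\ge e^{-L-\Delta}/2.$$

Let $P=p_s\pi/\bar p$, which is the distribution of $z$ among the filtered positive examples. On $A$ we have $P\le2e^{2\Delta}Q$. Also, $P(A^c)\le4e^{L+\Delta-K}\le\alpha/32$. If $P'$ is $P$ conditioned on $A$, it follows that
$$P'\le4e^{2\Delta}Q\qquad\text{and}\qquad|\mathbf E_P\,\xi_j-\mathbf E_{P'}\,\xi_j|\le\alpha/8\ \text{ for all }j.$$

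*Most features keep their correlation.* Let $I$ be the set of $j$ with $s_j=\alpha$ and $\mathbf E_P\,\xi_j<\alpha/2$. Suppose that $|I|\ge2n$, so that $|I|\ge96K$. Put
$$Y=\sum_{j\in I}\big(\alpha(1-m_j^2)-\xi_j\big).$$
Then $\mathbf E_{P'}Y\ge\frac38\alpha|I|-12\alpha K\ge\alpha|I|/4$. Under $Q$, however, $Y$ is a sum of martingale differences of conditional range at most $2$. By Jensen's inequality and Hoeffding's lemma,
$$e^{\alpha^2|I|/16}\le\mathbf E_{P'}\,e^{\alpha Y/4}\le4e^{2\Delta}\,\mathbf E_Q\,e^{\alpha Y/4}\le4e^{2\Delta+\alpha^2|I|/32}.$$
So $\alpha^2|I|\le128\Delta=0.128\,q^2L$. This contradicts $\alpha^2|I|\ge2q^2nb^2\ge\frac27q^2L$.

Hence all but at most $4n=\delta d/2$ indices have $\mathbf E_P\,\xi_j\ge\alpha/2$, that is, $\mathbf E_\pi[p_s\xi_j]\ge24\gamma\bar p$. For these indices, using $\mathbf E_\pi\xi_j=0$,
$$\mathbf E_\pi[p_s(H_j-2\gamma)]\ge6\gamma\bar p-5\gamma\bar p=\gamma\bar p,$$
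$$\mathbf E_\pi[(1-p_s)(-H_j-2\gamma)]=\gamma(1-\bar p)+\tfrac14\mathbf E_\pi[p_s\xi_j]\ge\gamma\bar p.$$
In view of Lemma 6, Lemma 4 applies with $\eta=\gamma e^{-L-\Delta}/2$.

*A hypothesis chosen in advance misses the positive class.* Since $\mathbf E_sF(z)=1$, every point is positive with probability at most $e^{-L}\le1/2$. So a hypothesis independent of $(s,c)$ has expected error at least $\mathbf E_s\mathbf E_U\,p_s$. Under condition (i), the inequality $\min(1,x)\ge x-x^2$ gives
$$\mathbf E_U\,p_s\ge e^{-L}-e^{-2L}\,\mathbf E_UF^2\ge4\epsilon\,(1-e^{-L/2}).$$
Condition (i) fails with probability at most $e^{-K}$, so this expected error is at least $3\epsilon$.

By Lemma 4 with $r=0$, a booster of cost at most $e^{K/2}$ has expected error at least $3\epsilon-5e^{-K/2}\ge2\epsilon$ for some target. Finally, $K=\Omega(\delta^3\gamma^{-1}\ln(1/\epsilon))$. ◻

For fixed $\delta\in(0,1/2)$ and $\epsilon\le\gamma\le c_\delta$, Theorems 2 and 4 together give $S(\gamma,\delta,\epsilon)=(1/\epsilon)^{\Theta(1/\gamma)}$.

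## 7 Conclusion

For a booster without labels, the failure probability of the weak learner must be measured against its advantage. Two questions remain. For general $\delta$, our bounds on $\ln S$ differ by logarithmic factors. Also, Theorem 3 shows that on the order of $\delta/(\gamma\ln(1/\gamma))$ labels leave the cost exponential, but we do not know the least number of labels that makes it polynomial.

## A Proof of Lemma 7

We first find a large subspace of attainable correlation vectors. We then show that any subspace this large contains vectors close to half of the unit vectors.

Let $W$ be the matrix with entries $W_{jk}=\mathbf E_\pi[\xi_jz_k]$, so that $\mathbf E_\pi[\langle u,\xi\rangle z]=W^\top u$. The $\xi_j$ are orthogonal in $L^2(\pi)$ and have norm at most $1$. By Bessel's inequality, $\sum_jW_{jk}^2\le1$ for each $k$. Also, $W_{kk}=1-\mathbf E_\pi m_k^2$. By Lemma 5,
$$\|W-\mathrm{Id}\|_F^2\le\sum_k(2-2W_{kk})=2\,\mathbf E_\pi\|m\|^2\le8K.$$
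So at most $32K=t/4$ singular values of $W-\mathrm{Id}$ exceed $1/2$. There is therefore a subspace of codimension at most $t/4$ on which $\|W^\top u\|\ge\|u\|/2$. Its image $\Lambda$ under $W^\top$ has codimension at most $t/4$, and every $x\in\Lambda$ equals $W^\top u$ for some $u$ with $\|u\|\le2\|x\|$.

Let $I$ be a uniformly random set of $t$ coordinates. Let $\Pi_I$ be the orthogonal projection onto the vectors of $\Lambda$ that are supported on $I$. Its rank is at least $3t/4$. Define
$$x_j=\mathbf E[\Pi_Ie_j\mid j\in I]\in\Lambda.$$
The numbers $x_j(j)$ lie in $[0,1]$, and their average over $j$ is $\mathbf E[\mathrm{tr}\,\Pi_I]/t\ge3/4$. Hence $J=\{j:x_j(j)\ge1/2\}$ has at least $d/2$ elements.

For $k\ne j$, the entry $(\Pi_I)_{kj}$ has absolute value at most $1$ and vanishes unless $k\in I$. Given $j\in I$, that event has probability at most $t/d$. So $|x_j(k)|\le t/d$, and by Cauchy–Schwarz,
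$$\sum_{k\ne j}x_j(k)^2\le\frac td\,\mathbf E\big[\|\Pi_Ie_j\|^2\mid j\in I\big]\le\frac td.$$

For $j\in J$, write $x_j/x_j(j)=e_j+v_j$. Then $\|v_j\|_\infty\le2t/d$ and $\|v_j\|^2\le4t/d$. Since $v_j(j)=0$ and $t\le d/2$, we have $\|e_j+v_j\|\le2$. This vector lies in $\Lambda$, so it equals $W^\top u_j$ for some $u_j$ with $\|u_j\|\le4$. ◻
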